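\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Proposition}{Proposition}
\newtheorem*{Lemma}{Lemma}
\def\wh{\widehat}
\def\trans{^{\rm T}}
\def\pr{{\rm pr}}
\def\vc{{\rm vec}}
\def\PP{\mathbb P}
\def\Pn{\mathbb P_n}
\def\cL{{\cal L}}
\def\cB{{\cal B}}
\def\cZ{{\cal Z}}
\def\opn{o_p(n^{-1/2})}

\begin{document}
\begin{center}
{\Large\bf One expansion for the dimension reduction estimators\\ of average causal effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}:
Ghosh, Ma and de Luna stated normal limits for six estimators of an average causal effect based on sufficient dimension reduction, culminating in a shrinkage estimator. We derive all six limits from one expansion of a weighted average of fitted values. The proof rests on an elementary maximal inequality and never differentiates a fitted curve with respect to the estimated index. It keeps the original bandwidth range and allows either the response models or the propensity score model to be wrong. Some of the printed variance formulas are false, as an example shows. We therefore prove corrected statements, under regularity conditions that we make explicit.

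\section{Introduction}

Adjusting for many confounders becomes feasible when the responses and the treatment assignment depend on them through a few linear combinations. The cost appears in the asymptotic analysis, because the same observations are used to estimate the combinations, to smooth along them, and to average the fitted values. Ghosh, Ma \& de Luna (2018), henceforth GML, studied imputation, weighting and augmented estimators of this kind. Their main result, Theorems 3.1--3.6, gives the limit laws of these estimators and of a shrinkage combination. The proof consists of eight kernel expansions, one for each of four estimators in each treatment arm.

Related expansions have a long history. Cheng (1994) treated kernel imputation, and Luo et al.\ (2017) established super-efficiency of imputation after dimension reduction. The form of the correction terms is known from Ichimura (1993), Newey (1994) and Hahn \& Ridder (2013). The results closest to our expansion are those of Escanciano et al.\ (2014), Song (2014) and Mammen et al.\ (2016), who handle general estimated regressors by empirical process theory. Guo et al.\ (2020) analysed the augmented estimator with single indices, setting aside their estimation and assuming $nh^3/\log n\to\infty$. Han \& Ding (2026) organized a proof for sieve imputation, without estimated indices, around the implied weights, a viewpoint that Step 3 of our proof shares.

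In this paper the three nuisance fits are treated as one, and a weighted average of its fitted values is expanded once. Each estimator then corresponds to a choice of weights. The estimated index causes little trouble because it moves the argument of the kernel by only $O_p\{1/(h\sqrt n)\}=o_p(1)$. We need no entropy bounds, $U$-process theory, uniform convergence rates or smoothness of densities.

The theorems of GML cannot all be proved as printed; Section \ref{sec:ex} gives a counterexample. Ours correct the variances and add the regularity conditions discussed in Section \ref{sec:asym}. Like GML, we take the asymptotic linearity of the index estimators as given. Everything after that input is proved here.

\section{Model and Dimension Reduction}

We observe $n$ independent copies of $O=(X,T,Y)$, where $X\in\mathbb R^p$, the treatment $T$ is binary, and $Y=TY_1+(1-T)Y_0$. The potential responses $(Y_0,Y_1)$ are independent of $T$ given $X$, and the target is $D=E(Y_1-Y_0)$. Write $T_1=T$, $T_0=1-T$, $s_1=1$ and $s_0=-1$. Let $\Pn$ denote the sample average and $\PP$ the expectation over one observation. The working models are
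\[
E(Y_t\mid X)=m_t(\beta_t\trans X),\quad t=0,1,\qquad
\pr(T=1\mid X)={\rm expit}\{\eta(\alpha\trans X)\},
\]
where ${\rm expit}(y)=e^y/(1+e^y)$. Each index matrix has the identity as its upper square block.

\subsection{Estimation of Response and Propensity Score Models}

All three models have the form $E(R\mid X,S=1)=G\{g(\beta\trans X)\}$, with $\beta$ a $p\times d$ matrix:
\[
\begin{array}{l|ccccc}
 &S&R&G&\beta&g\\ \hline
\mbox{response in arm }t&T_t&Y&\mbox{identity}&\beta_t&m_t\\
\mbox{propensity score}&1&T&{\rm expit}&\alpha&\eta
\end{array}
\]
We use this generic notation and add a subscript $t$ or $\alpha$ when a particular fit is meant. Put $Z=\beta\trans X$ and $\pi=E(S\mid Z)$. Whether or not the model holds, $\beta$ denotes the limit of its estimator and $g$ is defined by $G\{g(Z)\}=E(R\mid Z,S=1)$. The residual
\[
\epsilon=S[R-G\{g(Z)\}]
\]
thus always satisfies $E(\epsilon\mid Z)=0$. The model is \emph{correct} when $E(\epsilon\mid X)=0$.

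Let $q(u)$ list the monomials of degree at most $\ell$ in $u\in\mathbb R^d$, starting with $1$, and let $e_1=(1,0,\dots,0)\trans$. For a kernel $K$, a bandwidth $h$ and a candidate index $b$, set
\[
U=b\trans(X-x)/h,\qquad k_b=k_b(x,X)=h^{-d}K(U)q(U).
\]
The local fit at $x$ is $\wh g_b(x)=e_1\trans\wh\theta$, where $\wh\theta$ solves
\begin{equation}\label{eq:fit}
\Pn\, Sk_b\,[R-G\{\theta\trans q(U)\}]=0 .
\end{equation}
Its target is the vector $\theta_x$ for which $\theta_x\trans q(u)$ is the Taylor polynomial of $u\mapsto g(\beta\trans x+hu)$ at zero. We show that the root is unique, with probability tending to one, if $K\ge0$, $\ell=0$ or $G$ is the identity. In any other case we mean the consistent root, the one nearest $\theta_x$.

The choice $\ell=1$ gives the local linear and local logistic fits that GML define. The choice $\ell=0$ gives the Nadaraya--Watson fits that their appendix analyses.

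\subsection{Estimation of the Indices}

The final fit is $\wh g=\wh g_{\wh\beta}(X)$. Of $\wh\beta$ we use only that
\begin{equation}\label{eq:index}
\vc(\wh\beta-\beta)=\Pn\xi+\opn,\qquad E\xi=0,\quad E|\xi|^2<\infty,
\end{equation}
for some $\xi=\xi(O)$. GML import such expansions, their (7), (9) and (13), from Ma \& Zhu (2014) and Liu et al.\ (2018). Any estimator satisfying (\ref{eq:index}) is allowed here.

\section{Average Causal Effect: Estimators and Properties}

\subsection{Imputation and Weighting Estimators}

Write $M_t=m_t(Z_t)$, $P_1={\rm expit}\{\eta(Z_\alpha)\}$ and $P_0=1-P_1$, so that $\epsilon_t=T_t(Y-M_t)$. With sums over $t=0,1$, define
\begin{align*}
\Phi_{\rm IMP}&=\sum s_t(M_t+\epsilon_t),&\Phi_{\rm IMP2}&=\sum s_tM_t,\\
\Phi_{\rm IPW}&=\sum s_tT_tY/P_t,&\Phi_{\rm AIPW}&=\sum s_t(M_t+\epsilon_t/P_t).
\end{align*}
A hat indicates that the fits have been substituted. The two imputation estimators, the inverse probability weighting estimator and its augmented version are $\wh D_\bullet=\Pn\wh\Phi_\bullet$. With $A_t=(1-T_t/P_t)M_t$ and sample covariances, the improved augmented estimator is
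\begin{equation}\label{eq:iaipw}
\wh D_{\rm IAIPW}=\wh D_{\rm AIPW}+\sum s_t(\wh\gamma_t-1)\Pn\wh A_t,\qquad
\wh\gamma_t=\frac{\wh{\rm cov}(T_tY/\wh P_t,\wh A_t)}{\wh{\rm cov}(T_t\wh M_t/\wh P_t,\wh A_t)}.
\end{equation}

\subsection{The Shrinkage Estimator}

Let $\wh v_{\rm IMP}$, $\wh v_{\rm AIPW}$ and $\wh v_{\rm AI}$ estimate the asymptotic variances and covariance of IMP and AIPW. Put $\wh\Delta=\wh D_{\rm AIPW}-\wh D_{\rm IMP}$. The shrinkage estimator of GML is $\wh D=w\wh D_{\rm AIPW}+(1-w)\wh D_{\rm IMP}$, where
\begin{equation}\label{eq:w}
1-w=\frac{\wh v_{\rm AIPW}-\wh v_{\rm AI}}
{\sqrt n\,\wh\Delta^2+\wh v_{\rm IMP}+\wh v_{\rm AIPW}-2\wh v_{\rm AI}} .
\end{equation}

\subsection{Asymptotic Properties}\label{sec:asym}

Throughout, $x$ ranges over the support of $X$, and $b$ over the ball $\cB$ of index matrices with $|b-\beta|\le Ln^{-1/2}$, where $L$ is arbitrary but fixed. The local design matrix and the smoothing bias are
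\begin{align*}
J_b(x)&=E\big[Sk_b\,q(U)\trans G'\{\theta_x\trans q(U)\}\big],\\
\rho_b(x)&=E\big(Sk_b\,[G\{g(\beta\trans x+hU)\}-G\{\theta_x\trans q(U)\}]\big).
\end{align*}
We impose the following on each fit that an estimator uses. The fits may have different $d,K,\ell,m$ and $h$.

\begin{enumerate}[label=C\arabic*]
\item The kernel is Lipschitz on $\mathbb R^d$ and vanishes outside $[-1,1]^d$. The smoother is nonsingular: $Q=\int Kqq\trans$ is invertible and $J_\beta(x)^{-1}$ is uniformly bounded for large $n$. It has order $m>\ell$: uniformly on $\cB$, $\sup_x|\rho_b(x)|^2+E|\rho_b(X)|=O(h^m)$.
\item $nh^{2m}\to0$ and $nh^{2d}\to\infty$.
\item The density $f$ of $Z$ lies between two positive constants on its support $\cZ$.
\item $X$ and $E(Y^2\mid X)$ are bounded, and $\pr(T=1\mid X)$ is bounded away from 0 and 1. The function $g$ extends to $\mathbb R^d$ with bounded derivatives of orders $0,\dots,m$. For $b$ near $\beta$, $|E(\epsilon\mid b\trans X)|\le C|b-\beta|$.
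\item Expansion (\ref{eq:index}) holds.
\end{enumerate}

Conditions C2, C3 and C5 come from GML. Condition C4 supplies boundedness, moment and smoothness assumptions that they do not list. Its last part is automatic for a correct model. For an incorrect one, it asks that the working regression change at a Lipschitz rate with the index.

Condition C1 replaces their assumption of an $m$th order kernel by the properties that this assumption is meant to deliver. It holds, boundary included, for $\ell=m-1$ and any Lipschitz $K\ge0$ with the stated support and $K(0)>0$, when $\cZ$ is a finite union of convex bodies (Appendix A.4). This covers local linear fitting with the Epanechnikov kernel when $d=1$, and provides a smoother for every $(d,m)$ allowed by C2. Signed kernels are also permitted. For $\ell=0$, C1 assumes the kernel bias bound that GML use at $b=\beta$, which is a real restriction near the boundary. We make no claim for local \emph{linear} fitting with a kernel of order above two, where $Q={\rm diag}(1,0,\dots,0)$ is singular.

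For a weight $a=a(O)$, let $\lambda=\pi G'\{g(Z)\}$ and define
\[
\cL(a)=\frac{E(a\mid Z)}{\lambda}\,\epsilon+\Gamma(a)\trans\xi,\qquad
\Gamma(a)=E\big(a\,\vc[\{X-E(X\mid Z,S=1)\}g'(Z)\trans]\big).
\]
The two terms of $\cL(a)$ account for estimating $g$ and $\beta$. Note that $\lambda_t=\pi_t$ and $\lambda_\alpha=P_1P_0$, and that $\cL(a)=0$ when $E(a\mid X)=0$.

\begin{Proposition}
Assume C1--C5, and let $E\{(1+a^2)(1+R^2)\mid X\}$ be bounded.
\begin{enumerate}[label=(\roman*)]
\item $\Pn(1+|a|)\{\wh g-g(Z)\}^2=\opn$. For the logistic fit, also $\max_i|\wh g_i-g(Z_i)|=o_p(1)$.
\item If the model is correct or $E(a\mid X)=0$, then
\[
\Pn\, a\{\wh g-g(Z)\}=\Pn\cL(a)+\opn .
\]
\end{enumerate}
\end{Proposition}

We say that $\wh D_\bullet$ has influence function $\phi_\bullet$ if $\wh D_\bullet-D=\Pn\phi_\bullet+\opn$, with $E\phi_\bullet=0$ and $v_\bullet=E\phi_\bullet^2<\infty$. In that case $\sqrt n(\wh D_\bullet-D)\to N(0,v_\bullet)$ in distribution. The following theorems assume C1--C5 and are numbered as in GML.

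\begin{Theorem}\label{th:imp}
If both response models are correct, $\wh D_{\rm IMP}$ has influence function
\[
\phi_{\rm IMP}=\sum s_t\{M_t+\epsilon_t/\pi_t+\Gamma_t(1)\trans\xi_t\}-D .
\]
\end{Theorem}

\begin{Theorem}
If both response models are correct, $\wh D_{\rm IMP2}$ also has influence function $\phi_{\rm IMP}$.
\end{Theorem}

\begin{Theorem}
If the propensity score model is correct, $\wh D_{\rm IPW}$ has influence function
\[
\phi_{\rm IPW}=\Phi_{\rm IPW}-D-\cL_\alpha\Big(\sum T_tYP_{1-t}/P_t\Big).
\]
\end{Theorem}

\begin{Theorem}\label{th:aipw}
If both response models are correct, or the propensity score model is correct, $\wh D_{\rm AIPW}$ has influence function
\[
\phi_{\rm AIPW}=\Phi_{\rm AIPW}-D+\sum s_t\cL_t(1-T_t/P_t)-\cL_\alpha\Big(\sum\epsilon_tP_{1-t}/P_t\Big).
\]
If all three are correct, this equals $\Phi_{\rm AIPW}-D$.
\end{Theorem}

\begin{Theorem}\label{th:iaipw}
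If all three models are correct and $EM_t^2>0$ for $t=0,1$, then $\wh D_{\rm IAIPW}$ has influence function $\Phi_{\rm AIPW}-D$.
\end{Theorem}

\begin{Theorem}\label{th:shrink}
Let both response models be correct, so that IMP and AIPW are consistent, and put $v_{\rm AI}=E(\phi_{\rm AIPW}\phi_{\rm IMP})$. Suppose that the three estimates $\wh v$ are consistent and that the denominator of
\[
w_0=\frac{v_{\rm IMP}-v_{\rm AI}}{v_{\rm IMP}+v_{\rm AIPW}-2v_{\rm AI}}
\]
is nonzero. Then, whether or not the propensity score model is correct,
\[
\sqrt n(\wh D-D)\overset{d}{\to}
N\{0,\ w_0^2v_{\rm AIPW}+(1-w_0)^2v_{\rm IMP}+2w_0(1-w_0)v_{\rm AI}\}.
\]
\end{Theorem}

Suppose instead that the propensity score model is correct, that $\Delta=D-E\Phi_{\rm IMP}\ne0$, and that the $\wh v$ have finite limits $v^*$. Part (i) of the Proposition gives $\wh\Delta\to\Delta$, so by (\ref{eq:w})
\[
\sqrt n(\wh D-\wh D_{\rm AIPW})=-\sqrt n(1-w)\wh\Delta\ \overset{p}{\to}\ (v^*_{\rm AI}-v^*_{\rm AIPW})/\Delta .
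\]
Thus $\wh D$ is doubly robust, but the equivalence with AIPW asserted by GML requires this constant to vanish. Replacing $\sqrt n$ by $n^{3/4}$ in (\ref{eq:w}) restores the equivalence and leaves Theorem \ref{th:shrink} unchanged.

\section{Comparison with the Printed Variances}\label{sec:ex}

Our formulas differ from those of GML in three ways.
\begin{enumerate}[label=(\alph*)]
\item The imputation weight is $1/E(T_t\mid Z_t)$, where they have $E(1/P_t\mid Z_t)$. Their Appendix A.3 replaces $E(T\mid Z_1)$ by the propensity score.
\item The covariate in $\Gamma$ is centred, because changing the index moves the design points as well as the point of evaluation.
\item When one model is wrong, the first term of $\cL$ for the other model remains in $\phi_{\rm AIPW}$.
\end{enumerate}
When all models are correct, Theorems \ref{th:aipw} and \ref{th:iaipw} agree with theirs.

For a counterexample, let $V_1,V_2$ be independent and uniform on $[-1,1]$, let $c$ be a constant, and take
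\[
X=(V_1,\ c+V_2-V_1)\trans,\qquad P_1=\tfrac13+\tfrac12V_1^2,\qquad Y_t=V_2+N_t,
\]
with independent standard normal errors $N_t$. All models are correct, with $\alpha=(1,0)\trans$, $\beta_t=(1,1)\trans$ and $m_t(z)=z-c$. Local linear Epanechnikov fits with $h=n^{-1/3}$ satisfy the conditions of GML and our C1--C4. Here $\pi_t=1/2$ and $E(V_1\mid V_2,T)=0$. Put $\nu_t=E(P_tV_1^2)$ and $\kappa_t=E(1/P_t)$; Jensen's inequality gives $\kappa_t>2$.

The index expansion used by GML has $\xi_t=(0,-V_1\epsilon_t/\nu_t)\trans$, and their Theorem 3.1 asserts the variance
\[
E\Big[\sum s_t\epsilon_t\Big(\kappa_t-\frac{cV_1}{2\nu_t}\Big)\Big]^2
=\sum\Big(\frac{\kappa_t^2}{2}+\frac{c^2}{4\nu_t}\Big).
\]
But their equation for $\wh\beta_t$ and their response fits involve the covariates only through the differences $X_i-X_j$. The law of $\wh D_{\rm IMP}$ therefore does not depend on $c$, which refutes the formula without using our results.

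Given C5, our theorems yield $\phi_{\rm IMP}=2(\epsilon_1-\epsilon_0)$, $v_{\rm IMP}=v_{\rm AI}=4$ and $v_{\rm AIPW}=\kappa_0+\kappa_1$. Hence $w_0=0$ and the shrinkage variance is $4$. The printed formulas give instead $v_{\rm AI}=\kappa_0+\kappa_1$, $w_0=1$ and the shrinkage variance $\kappa_0+\kappa_1>4$. In this example the correction recovers the super-efficiency that motivated the shrinkage estimator.

\section{Discussion}

The six limit theorems are consequences of one statement about weighted averages of fitted values. Double robustness appears as the alternative in its hypothesis: either the fit is correctly specified, or its weight has conditional mean zero. The bandwidth condition also has a direct reading. Its first half makes the bias $o(n^{-1/2})$. Its second half does the same for the variance of the fit, and makes the index error small relative to the bandwidth. We have not addressed primitive conditions for (\ref{eq:index}), the construction of variance estimates, or unbounded covariates.

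\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \emph{J. Amer. Statist. Assoc.} 89, 81--87.

de la Pe\~na, V. H. (1992). Decoupling and Khintchine's inequalities for $U$-statistics. \emph{Ann. Probab.} 20, 1877--1892.

Escanciano, J. C., Jacho-Ch\'avez, D. \& Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. \emph{J. Econometrics} 178, 426--443.

Ghosh, T., Ma, Y. \& de Luna, X. (2018). Sufficient dimension reduction for feasible and robust estimation of average causal effect. arXiv:1811.01992. Later published in \emph{Statist. Sinica} 31 (2021), 821--842. Our comparisons concern the arXiv version only.

Guo, K., Ye, C., Fan, J. \& Zhu, L. (2020). Doubly robust estimation of average treatment effect revisited. arXiv:2005.14508.

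Hahn, J. \& Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81, 315--340.

Han, F. \& Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Ibragimov, I. A. \& Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 71--120.

Liu, J., Ma, Y. \& Wang, L. (2018). An alternative robust estimator of average treatment effect in causal inference. \emph{Biometrics} 74, 910--923.

Luo, W., Zhu, Y. \& Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. \emph{Biometrika} 104, 51--65.

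Ma, Y. \& Zhu, L. (2014). On estimation efficiency of the central mean subspace. \emph{J. R. Statist. Soc. B} 76, 885--901.

Mammen, E., Rothe, C. \& Schienle, M. (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory} 32, 1140--1177.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

Song, K. (2014). Semiparametric models with single-index nuisance parameters. \emph{J. Econometrics} 178, 471--483.

van der Vaart, A. W. \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par\endgroup

\section*{Appendix}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}

Constants $C$ may depend on $L$ but not on $n$, $b$ or $x$. Condition C2 implies $h\to0$, $m\ge2$,
\[
\delta\equiv\frac1{h\sqrt n}\to0,\qquad\mbox{and}\qquad h^m+\frac1{nh^d}=o(n^{-1/2}).
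\]
Call a family of functions $\zeta_b$, $b\in\cB$, \emph{controlled by} $F$ if $|\zeta_b|\le F$ and $|\zeta_b-\zeta_{b'}|\le F|b-b'|/h$. Such a family satisfies $|\zeta_b-\zeta_\beta|\le L\delta F$.

\subsection{Proof of a Maximal Inequality}

The following inequality is of a standard type. Bounding a random field through a Sobolev norm is a device found in Ibragimov \& Has'minskii (1981).

\begin{Lemma}
If $\zeta_b$ is controlled by $F$, then for a random sample of any size $N$,
\[
N\,E\sup_b|(\PP_N-\PP)\zeta_b|^2\le C\,\PP(|\zeta_\beta|^2+\delta^2F^2),
\]
where $C$ depends only on $L$ and the dimensions.
\end{Lemma}

\begin{proof}
We may take $\zeta_b$ scalar. With independent random signs $\sigma_i$, put
\[
\Xi(u)=N^{-1/2}\sum_i\sigma_i\zeta_{\beta+u/\sqrt n}(O_i),\qquad |u|\le L.
\]
Symmetrization (van der Vaart \& Wellner 1996, Lemma 2.3.1) bounds the left side by $4E\sup\Xi^2$. For $r=\dim u+1$, Morrey's inequality for Lipschitz functions on a ball gives $\sup|\Xi|^r\le C\int(|\Xi|^r+|\nabla\Xi|^r)du$. The function $\zeta_{\beta+u/\sqrt n}$ is bounded by $|\zeta_\beta|+L\delta F$, and its gradient in $u$ by $\delta F$ almost everywhere. Apply Khintchine's inequality, $E|\sum\sigma_ic_i|^r\le C(\sum c_i^2)^{r/2}$, under the integral with the data fixed. This yields
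\[
E_\sigma\sup\Xi^2\le(E_\sigma\sup|\Xi|^r)^{2/r}\le C\,\PP_N(\zeta_\beta^2+\delta^2F^2).
\]
Now take expectations.
\end{proof}

\subsection{Proof of the Proposition}

By C5, $\wh\beta\in\cB$ with probability arbitrarily near one when $L$ is large. It therefore suffices to expand $\wh g_b$ uniformly over $\cB$. Put
\[
\psi_b(x,O)=Sk_b[R-G\{\theta_x\trans q(U)\}],\qquad
I(x,X)=h^{-d}1\{|Z-\beta\trans x|_\infty\le2h\}.
\]
Since $X$ is bounded, $b\mapsto U$ is $C/h$-Lipschitz and moves by $O(\delta)$ on $\cB$. For large $n$, therefore, $k_b$ and the integrand of $J_b$ are controlled by $CI$, and $\psi_b$ is controlled by $C(1+|R|)I$. By C3, $EI\le C$ and $EI^2\le Ch^{-d}$. In particular $J_b-J_\beta=O(\delta)$, so $J_b^{-1}$ is controlled by a constant.

\medskip\noindent\textbf{Step 1. The mean score.}
We have $\beta\trans x+hU=Z+(b-\beta)\trans(X-x)$. A Taylor expansion of $G\circ g$ at $Z$ then gives
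\begin{equation}\label{eq:mu}
\mu_b(x)\equiv E\psi_b(x,O)=E(k_b\epsilon)+E(Sk_br_b)+\rho_b(x)+O(n^{-1}),
\end{equation}
where $r_b(x,X)=G'\{g(Z)\}g'(Z)\trans(b-\beta)\trans(x-X)$. The first term is $O(n^{-1/2})$ by C4, because $k_b$ is a function of $b\trans X$. The second is $O(n^{-1/2})$ because $r_b$ is. Hence $|\mu_b(x)|^2\le C(n^{-1}+h^m)$.

\medskip\noindent\textbf{Step 2. Linearizing the fit.}
Fix $x=X_i$ and abbreviate $J_i=J_b(X_i)$. Let $\Psi_i(\tau)$ be the left side of (\ref{eq:fit}) at $\theta=\theta_x+\tau$, and let $\wh J_i=-\Psi_i'(0)$. Thus $\Psi_i(0)$ and $\wh J_i$ are the sample versions of $\mu_b(X_i)$ and $J_i$. Put $\omega_i=|\Psi_i(0)|+|\wh J_i-J_i|$. Observation $i$ contributes at most $C(1+|R_i|)/(nh^d)$ to either average. Applying the Lemma to the other observations, and using Step 1, we get
\[
E(\sup_b\omega_i^2\mid O_i)\le C(1+R_i^2)\{(nh^d)^{-1}+h^m\}.
\]
By Markov's inequality,
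\begin{equation}\label{eq:ms}
\sup_b\,n^{-1}\sum_i(1+|a_i|)\omega_i^2=\opn .
\end{equation}

Next consider $\wh J_i$, $\Pn I(X_i,\cdot)$ and, in the logistic case, $\Psi_i(0)$, at $b=\beta$. Given $O_i$, their other summands are independent, with size and variance $O(h^{-d})$. Bernstein's inequality bounds the probability of any fixed deviation from the mean by $C\exp(-cnh^d)=o(1/n)$. So $\max_i\Pn I(X_i,\cdot)\le C$ with probability tending to one, and on this event moving from $\beta$ to $b$ costs $O(\delta)$. Uniformly in $i$ and $b$, we conclude that $\wh J_i-J_i=o_p(1)$ and, in the logistic case, $\omega_i=o_p(1)$.

The roots of $\Psi_i$ are the fixed points of $\Lambda(\tau)=\tau+J_i^{-1}\Psi_i(\tau)$. On the same event,
\[
|\Lambda(0)|\le C\omega_i,\qquad
|\Lambda'(\tau)|\le C\big(|\wh J_i-J_i|+|\tau|\sup|G''|\big).
\]
With probability tending to one, for all $i$ and $b$, $\Lambda$ is thus a $1/2$-contraction: of the whole space for the identity link, and of a small fixed ball for the logistic link. Its fixed point satisfies $|\tau|\le C\omega_i$ and $|\tau-\Lambda(0)|\le C\omega_i^2$. That is,
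\begin{equation}\label{eq:lin}
|\wh g_b(X_i)-g(Z_i)|\le C\omega_i,\qquad
\wh g_b(X_i)-g(Z_i)=e_1\trans J_i^{-1}\Psi_i(0)+O(\omega_i^2).
\end{equation}
If $K\ge0$, then $\Psi_i$ is the gradient of a concave function, and if $\ell=0$ it is monotone. In both cases the roots form a convex set, so this isolated root is the only one. Part (i) follows from (\ref{eq:ms}), (\ref{eq:lin}) and the uniform bound on $\omega_i$.

For part (ii), define
\[
H_b(O_1,O_2)=a(O_1)\,e_1\trans J_b(X_1)^{-1}\psi_b(X_1,O_2).
\]
This family is controlled by $F=C|a(O_1)|(1+|R_2|)I(X_1,X_2)$, and
\begin{equation}\label{eq:F}
E(F\mid O_1)\le C|a(O_1)|,\qquad E(F\mid O_2)\le C(1+|R_2|),\qquad EF^2\le Ch^{-d}.
\end{equation}
Multiply the expansion in (\ref{eq:lin}) by $a_i$ and average. The diagonal terms contribute $O_p\{(nh^d)^{-1}\}$, so
\begin{equation}\label{eq:double}
\Pn a\{\wh g_b(X)-g(Z)\}=\frac1{n(n-1)}\sum_{i\ne j}H_b(O_i,O_j)+\opn .
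\end{equation}

\medskip\noindent\textbf{Step 3. The weight received by one observation.}
Let $W=e_1\trans J_\beta(X_1)^{-1}k_\beta(X_1,X_2)$, a function of $(Z_1,Z_2)$. Here and in Steps 4 and 5, numerical subscripts label observations. We claim that
\begin{equation}\label{eq:weight}
E\{a(O_1)W\mid O_2\}\to\{E(a\mid Z)/\lambda\}(Z_2)\quad\mbox{in mean square}.
\end{equation}
As a function of $z=\beta\trans x$,
\[
J_\beta=G'\{g(z)\}\int K(u)q(u)q(u)\trans(\pi f)(z+hu)\,du+O(h).
\]
By continuity of translation, this tends to $\lambda fQ$ in $L^1(\cZ)$. The row vector $B_h=E(a\mid Z=z)f\,e_1\trans J_\beta^{-1}$, set to zero off $\cZ$, is uniformly bounded. It therefore tends in $L^2(dz)$ to $B=E(a\mid Z=z)\lambda^{-1}e_1\trans Q^{-1}1_{\cZ}$. The left side of (\ref{eq:weight}) at $Z_2=z$ is $\int B_h(z-hu)K(u)q(u)\,du$. By continuity of translation again, it tends in $L^2(dz)$ to $B\int Kq=BQe_1$. As $f$ is bounded, (\ref{eq:weight}) follows.

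Since $H_\beta=a(O_1)W\{\epsilon_2+O(h)\}$ and $E(\epsilon^2\mid Z)$ is bounded, we obtain
\begin{equation}\label{eq:proj}
E(H_\beta\mid O_2)\to\varphi(O_2)\quad\mbox{in mean square},\qquad
\varphi=E(a\mid Z)\epsilon/\lambda,\quad E\varphi=0 .
\end{equation}

\medskip\noindent\textbf{Step 4. The double sum.}
We average over splits, in the manner of Hoeffding (1963) and of decoupling arguments (de la Pe\~na 1992). Divide the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\PP'$ average the first argument of $H_b$ over the first part, and $\PP''$ the second argument over the second part. Then
\begin{equation}\label{eq:split}
\PP'\PP''H_b-EH_b-\PP''\varphi=(\PP''-\PP)(\PP'H_b-\varphi)+(\PP'-\PP)E(H_b\mid O_1).
\end{equation}
Apply the Lemma to the first term, conditionally on the first part; the family is controlled by $\PP'F+|\varphi|$. By (\ref{eq:F}), $n$ times its expected squared supremum is at most
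\[
C\big[E\{E(H_\beta\mid O_2)-\varphi(O_2)\}^2+(nh^d)^{-1}+\delta^2\big],
\]
which tends to zero by (\ref{eq:proj}). In the second term, $E(H_b\mid O_1)=a\,e_1\trans J_b^{-1}\mu_b$ is controlled by $C|a|$. The Lemma gives the corresponding bound $C(\sup_x|\mu_\beta|^2+\delta^2)$, which also tends to zero.

The supremum over $b$ of the absolute value of (\ref{eq:split}) thus has expectation $o(n^{-1/2})$. By the triangle inequality, this remains true after averaging (\ref{eq:split}) over all splits. That average turns $\PP'\PP''H_b$ into the double sum in (\ref{eq:double}), and $\PP''\varphi$ into $\Pn\varphi$. Hence, uniformly on $\cB$,
\begin{equation}\label{eq:almost}
\Pn a\{\wh g_b(X)-g(Z)\}=\Pn\varphi+EH_b+\opn .
\end{equation}

\medskip\noindent\textbf{Step 5. The index term.}
It remains to evaluate $EH_b=E\{a\,e_1\trans J_b(X)^{-1}\mu_b(X)\}$. If $E(a\mid X)=0$, both $EH_b$ and $\Gamma(a)$ vanish. Otherwise the model is correct, so the first term of (\ref{eq:mu}) vanishes. By C1, $\rho_b$ contributes $O(h^m)$. In the term containing $r_b$, replacing $J_b^{-1}k_b$ by $J_\beta^{-1}k_\beta$ costs $O(\delta n^{-1/2})$. Using (\ref{eq:weight}) for $a$ and for the components of $aX$, we find
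\begin{align*}
EH_b&=E\{a(O_1)WS_2\,r_b(X_1,X_2)\}+o(n^{-1/2})\\
&=E\Big[\frac S\pi\,g'(Z)\trans(b-\beta)\trans\{E(aX\mid Z)-E(a\mid Z)X\}\Big]+o(n^{-1/2})\\
&=\Gamma(a)\trans\vc(b-\beta)+o(n^{-1/2}).
\end{align*}
The last line uses $E(SX\mid Z)/\pi=E(X\mid Z,S=1)$. Insert this in (\ref{eq:almost}), set $b=\wh\beta$ and apply (\ref{eq:index}). \qed

\subsection{Proof of Properties of the Six Estimators}

Each $\Phi_\bullet$, and each $A_t$, is affine in $(M_0,M_1)$ and smooth in $\eta$. Let $\Phi$ be any of them, with partial derivatives $a_0,a_1,a_\alpha$. When $|\wh\eta-\eta|\le1$,
\[
\Big|\wh\Phi-\Phi-\sum a_t(\wh M_t-M_t)-a_\alpha(\wh\eta-\eta)\Big|
\le C\Big\{(1+|Y|)(\wh\eta-\eta)^2+\sum(\wh M_t-M_t)^2\Big\}.
\]
The $a_t$ are bounded and $|a_\alpha|\le C(1+|Y|)$, so the moment condition of the Proposition holds for each fit. Part (i) removes the remainder, and part (ii) gives
\begin{equation}\label{eq:master}
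\Pn\wh\Phi=\Pn\{\Phi+\cL_0(a_0)+\cL_1(a_1)+\cL_\alpha(a_\alpha)\}+\opn,
\end{equation}
provided the weight of each incorrect model has mean zero given $X$. The weights are
\[
\begin{array}{l|cccc}
&{\rm IMP}&{\rm IMP2}&{\rm IPW}&{\rm AIPW}\\ \hline
a_t&s_t(1-T_t)&s_t&0&s_t(1-T_t/P_t)\\
a_\alpha&0&0&-\sum T_tYP_{1-t}/P_t&-\sum\epsilon_tP_{1-t}/P_t
\end{array}
\]
The proviso needs checking only for AIPW. There a correct propensity score model gives $E(a_t\mid X)=0$, and correct response models give $E(a_\alpha\mid X)=0$. Ignorability gives $E(T_tY\mid X)=E(T_t\mid X)E(Y_t\mid X)$, so $E\Phi_\bullet=D$ under the hypotheses of each theorem. Finally $\Gamma_t(T_t)=0$, so $\epsilon_t+\cL_t(1-T_t)=\cL_t(1)$. Theorems \ref{th:imp}--\ref{th:aipw} can now be read from (\ref{eq:master}).

For Theorem \ref{th:iaipw}, (\ref{eq:master}) and $EA_t=0$ give $\Pn\wh A_t=O_p(n^{-1/2})$. By part (i), the Cauchy--Schwarz inequality and the law of large numbers, both covariances in (\ref{eq:iaipw}) tend to $-E(M_t^2P_{1-t}/P_t)\ne0$. Thus $\wh\gamma_t\to1$ in probability and $\wh D_{\rm IAIPW}=\wh D_{\rm AIPW}+\opn$.

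For Theorem \ref{th:shrink}, Theorems \ref{th:imp} and \ref{th:aipw} give $\wh\Delta^2=O_p(1/n)$, so $w\to w_0$ in probability by (\ref{eq:w}). Hence $\wh D$ has influence function $w_0\phi_{\rm AIPW}+(1-w_0)\phi_{\rm IMP}$, and the central limit theorem completes the proof. \qed

\subsection{Proof of C1 for Nonnegative Kernels}

Assume C2--C4, and let $\ell=m-1$, $K\ge0$ and $K(0)>0$. Taylor's theorem gives $|\rho_b(x)|\le Ch^mE|k_b|\le Ch^m$.

Let $\cZ$ be a finite union of compact convex sets with nonempty interior, and let $z=\beta\trans x$ lie in one of them, $\cal C$. By C3 and C4, $J_\beta(x)$ dominates a fixed positive multiple of $\int_{({\cal C}-z)/h}Kqq\trans$. By convexity, the domain of integration contains $c({\cal C}-z)$ for any fixed $c\le1/h$. For small $c$, it thus contains a ball of fixed radius on which $K\ge K(0)/2$. The integral of $qq\trans$ over such a ball is positive definite, since a nonzero polynomial cannot vanish on a ball. Its least eigenvalue is continuous in the centre, which ranges over a bounded set. Hence $J_\beta(x)^{-1}$ is uniformly bounded, and $Q$ is positive definite for the same reason. \qed

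\end{document}
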